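# Sorting Beats the Quadratic Homophily Law for Noise Sensitivity on Sparse Two-Class Block Models of Large Mean Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Rubin, Loomba and Jones argue that a message passing neural network (MPNN) should respond strongly to class signal while having small noise sensitivity, the worst-case squared norm of its Jacobian. We study how far this trade-off can be pushed on the local limit of the sparse planted partition model with two equal classes, mean degree $d$, edge homophily $h$ and Gaussian features of fixed strength. We allow any width and measure signal by the gap between the class means of the output. The *gain* is the factor per layer by which the best ratio of squared gap to noise sensitivity grows.

Put $\theta=|2h-1|$ and $\kappa=d\theta^2$. For $\kappa\ge1$ the gain of linear networks is $\kappa$, and no entrywise bound on the Jacobian can certify more. We prove that the true gain is exactly $d\theta$ when $\kappa\ge b\log d$ with $b>3$ and $d$ is large. It is attained by sorting messages recursively and averaging selected ranks. The constant 3 is sharp: if $d\to\infty$ and $\kappa/\log d\to b\in(0,\infty)$, the gain divided by $d\theta$ tends to $\inf_{s\ge0}\int_0^1e^{s(bu^2-1)}du$. For $1\le\kappa\le\log d$ the gain is $e^{\kappa/2}$ up to a factor $O(\sqrt\kappa)$.

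## 1 Introduction

**Sensitivity of message passing.** An MPNN starts from node features $H_i^{(0)}=X_i$ and iterates

$$H_i^{(t)}=\phi_t\Big(H_i^{(t-1)},\ \sum_{j\sim i}\hat A_{ij}\,\psi_t\big(H_i^{(t-1)},H_j^{(t-1)}\big)\Big),\tag{1}$$

where $\hat{\mathbf A}$ is the adjacency matrix $\mathbf A$ or a normalisation of it. Rubin, Loomba and Jones [1] assess such a network by two worst-case derivatives. Signal sensitivity differentiates the output with respect to the class means and should be large. Noise sensitivity differentiates with respect to individual features and should be small. They bound both from above by estimating each Jacobian entry separately, which leaves open what trade-off is achievable.

**The quadratic law.** For the planted partition model, the second-order homophily estimate in [1, Eq. (9)] depends on $h$ through $(2h-1)^2$. The same square appears in the Kesten–Stigum ratio $\kappa=d(2h-1)^2$, by which a round of linear aggregation multiplies signal relative to noise. We ask whether nonlinear networks obey this law when noise sensitivity has the meaning given to it in [1].

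**Prior work.** The sequel [2] analyses a signal-to-noise ratio through a first-order expansion of the network. The ratio $\kappa$ determines whether the root of a broadcast tree can be reconstructed from noiseless or noisy leaves [3, 4]. Baranwal [5] shows that it governs the value of depth for an additive message passing rule.

The closest worst-case result is that of Hopkins and Li [6]. They show that flipping an exponentially small fraction of noiseless leaves can hide the root, and our Theorem 1 uses the same folklore coupling idea. They also show that belief propagation withstands a semirandom adversary when $\kappa$ exceeds a large multiple of $\log(d/(1-\theta))$. Noise sensitivity concerns Euclidean perturbations, for which moving many features slightly is cheap, so results about flips do not determine it.

Sorting has been used in Lipschitz networks [7], in MPNN aggregation [8] and in median-based defences [9]. Recursive local rules for reconstruction were studied in [10]. Our sharper upper bound adapts the comparison between Wasserstein and negative Sobolev norms [11]. To our knowledge, neither the optimal gain nor its transition at $3\log d$ was known.

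**Our contributions.** Section 2 gives two elementary ceilings on the gain, one for the entrywise method of [1] and one for all networks. Section 3 presents the main results: at large degree, sorting networks reach the higher ceiling above $\kappa=3\log d$, and a matching impossibility result shows that no network reaches it at $\kappa\sim b\log d$ with $b<3$. Appendices A, B and C contain the definitions, statements and proofs.

## 2 Geodesic distributions set two different ceilings

**Setting.** Nodes have uniform labels $\sigma_i=\pm1$ and features $X_i=\mu\sigma_i+\epsilon_i$, with independent standard Gaussian noise. Edges appear with probability $2dh/n$ within classes and $2d(1-h)/n$ between them. We let $n\to\infty$ at fixed depth $\ell$, so that the receptive field of a node $o$ becomes a Poisson Galton–Watson tree $T$ [12]. All results concern this limit.

For a scalar output $H$ at $o$, define the class gap and the mean noise sensitivity by

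$$\Delta=\mathbb E[\sigma_oH],\qquad \mathcal S_\epsilon=\mathbb E\sup_x\sum_{j\in T}(\partial_jH)^2 .$$

Let $R_\ell$ be the supremum of $\Delta^2/\mathcal S_\epsilon$ over $\ell$-layer MPNNs. The gain is its exponential growth rate.

**Why the class gap.** We keep the noise sensitivity of [1] but replace its signal sensitivity $\mathcal S_\mu(o)$ by $\Delta^2$, because the literal ratio cannot see homophily. By Cauchy–Schwarz, signal sensitivity at a node is at most $|T|$ times noise sensitivity. The output $\sum_{j\in T}X_j$ attains at least $|T|/2$, even at $h=1/2$. The gap measures the part of the response that separates the classes. Exchanging the two class means shows that $\Delta^2\le2\mu^2\,\mathbb E\mathcal S_\mu(o)$.

**The two ceilings.** Any estimate that bounds Jacobian entries one at a time, such as [1, Corollary 2.2], is at least

$$\mathcal S^{\rm ent}_\epsilon=\mathbb E\sum_{j\in T}\sup_x(\partial_jH)^2 .$$

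Theorem 1 shows that every network satisfies

$$\frac{\Delta^2}{\mathcal S^{\rm ent}_\epsilon}\le\mu^2\sum_{r=0}^\ell(d\theta^2)^r,\qquad \frac{\Delta^2}{\mathcal S_\epsilon}\le\mu^2\sum_{r=0}^\ell(d\theta)^r,\tag{2}$$

and that a linear network attains the first bound.

Both sums compare geodesic distributions. For fixed $r\ge1$, two nodes of equal or opposite class are at distance $r$ with probability asymptotic to $P_r^\pm/n$, where $P^\pm_r=d^r(1\pm(2h-1)^r)$; compare [1, Lemma 2]. Hence

$$(d\theta^2)^r=\frac{(P^+_r-P^-_r)^2}{2(P^+_r+P^-_r)},\qquad (d\theta)^r=\frac{|P^+_r-P^-_r|}2 .$$

The first ceiling is a $\chi^2$-type distance between the within-class and between-class geodesic distributions. The second is a total variation distance.

## 3 Sorting reaches the higher ceiling above $\kappa=3\log d$

**The optimal gain.** Theorems 2 and 3 give the following picture for every fixed $\mu>0$, where

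$$\nu(b)=\inf_{s\ge0}\int_0^1e^{s(bu^2-1)}\,du .\tag{3}$$

| Regime | Best linear gain | Best gain |
|---|---|---|
| $1\le\kappa\le\log d$ | $\kappa$ | $e^{\kappa/2}$, up to a factor $O(\sqrt\kappa)$ |
| $\kappa\sim b\log d$, $1<b<3$, $d\to\infty$ | $\kappa$ | $(\nu(b)+o(1))\,d\theta$, with $0<\nu(b)<1$ |
| $\kappa\ge b\log d$, $b>3$, $d\ge d_0(b)$ | $\kappa$ | exactly $d\theta$ |

The last row covers every fixed $h\in(0,1)\setminus\{1/2\}$ at large mean degree. At $h=0.7$, for example, the gain is $0.4d$, against $0.16d$ for linear networks.

**Where the constant 3 comes from.** This paragraph is informal. Let each node sort its children's messages separately in every channel, and pass each rank on as a new channel. The root receives a rearrangement of the leaf features, so the whole map is 1-Lipschitz. The class gaps of the channels add up to order $(d\theta)^\ell$. If this total sits on about $(d\theta)^\ell$ channels, each with a gap of order one, their average attains the second bound in Eq. (2).

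A channel keeps such a gap if its comparison with a threshold is stable under small shifts of that threshold. Each class has a typical number of children above the threshold, and the useful ranks lie between these two numbers. A rank at relative distance $u\in[0,1]$ from the nearer one magnifies a shift by roughly $\sqrt d\,e^{-\kappa u^2/2}$. The signal is spread uniformly over $u$. Shifts therefore die out when $\kappa/6>\frac12\log d$. Below this threshold only atypical sequences of ranks are stable, and $\nu(b)^\ell$ is their proportion.

## 4 Conclusion

In this model, the quadratic law is the exact limit of linear networks and of entrywise Jacobian bounds. At fixed homophily and large degree, the noise sensitivity of [1] can be smaller by a further factor of order $\theta^\ell$, and no smaller. This is a statement about worst-case sensitivity at a given class gap, and does not improve on Bayes accuracy.

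Our constructions use $\hat{\mathbf A}=\mathbf A$, messages depending on both endpoints, and width growing exponentially with depth. The impossibility results hold for every architecture with the same receptive field. For $\kappa\le\log d$ we do not determine the gain exactly.

## A Definitions

Throughout, $d>1$, $\mu>0$, $\theta=|2h-1|\in(0,1)$ and $\kappa=d\theta^2$. Logarithms are natural.

**Definition 1 (Limit model).** Take a Galton–Watson tree with root $o$ and Poisson($d$) offspring. Let $|j|$ be the depth of node $j$, and let $T=\{j:|j|\le\ell\}$. The label $\sigma_o$ is uniform on $\pm1$, and each child independently copies its parent's label with probability $h$. The features are $X_j=\mu\sigma_j+\epsilon_j$ with independent $\epsilon_j\sim N(0,1)$.

Write $T_v$ for the subtree of $T$ rooted at $v$. Given the tree, $\rho_v^\pm$ is the density of the features on $T_v$ conditional on $\sigma_v=\pm1$, and $\bar\rho_v=(\rho_v^++\rho_v^-)/2$.

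**Definition 2 (Optimal ratio and gain).** A *local model* is a $C^1$ function $H$ of the features on $T$, which may depend on the whole unlabelled tree, with $\mathbb E|H|<\infty$ and $0<\mathcal S_\epsilon<\infty$. The quantities $\Delta$, $\mathcal S_\epsilon$ and $\mathcal S_\epsilon^{\rm ent}$ are as in Section 2. Let $R_\ell$ be the supremum of $\Delta^2/\mathcal S_\epsilon$ over local models computed by $\ell$ layers of Eq. (1), with arbitrary finite widths. Put

$$\underline\gamma=\liminf_{\ell\to\infty} R_\ell^{1/\ell},\qquad\overline\gamma=\limsup_{\ell\to\infty} R_\ell^{1/\ell},\qquad \mathcal W_\ell=\mathbb E\,W_2^2(\rho_o^+,\rho_o^-),$$

where $W_2$ is the Euclidean quadratic Wasserstein distance.

**Remark on heterophily.** Multiplying $\sigma_j$ and $X_j$ by $(-1)^{|j|}$ replaces $h$ by $1-h$ and preserves Euclidean distances. Our sorting networks read only the features at depth $\ell$, so for them this change multiplies all inputs by $(-1)^\ell$. We therefore take $h>1/2$ in the remaining definitions, in the lemmas and in the proofs.

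**Definition 3 (Rank channels).** For a list $a$ of $k\ge0$ numbers and $y\in\mathbb Z$, let ${\rm rk}_y(a)$ be its $(\lceil k/2\rceil+y)$-th largest entry. Set it to $2$ if this index is below 1, and to $-2$ if the index exceeds $k$.

At depth $\ell$, let $z_v^\emptyset$ be $x_v$ clipped to $[-2,2]$. At depth $\ell-t$, define

$$z_v^{(y_1,\dots,y_t)}={\rm rk}_{y_t}\big(z_c^{(y_1,\dots,y_{t-1})}:c\text{ a child of }v\big).$$

**Definition 4 (States and stretch).** For $q\in[0,1]$, let $S_q$ be the difference of independent Poisson variables with means $dq$ and $d(1-q)$. It has mean $d(2q-1)$ and variance $d$. Put $F_y(q)=\mathbb P(S_q\ge2y)$.

A *state* is a pair $0<p_-<p_+<1$, with *gap* $g=p_+-p_-$. Put

$$q_\pm=hp_\pm+(1-h)p_\mp,\qquad m_\pm=d(2q_\pm-1),$$

so that $q_+-q_-=\theta g$ and $m_+-m_-=2d\theta g$. The *step* $y\in\mathbb Z$ leads to the state $(F_y(q_-),F_y(q_+))$, whose gap is denoted $g'(y)$. The step is *interior* if $m_-<2y<m_+$. Its *margin* and *stretch* are

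$$D(y)=\min_\pm|2y-m_\pm|,\qquad L(y)=\sup\Big\{F_y'(q):q\in[0,1],\ \min_\pm|q-q_\pm|\le1/d\Big\}.$$

A threshold $\tau\in[-1,1]$ defines the initial state $p_\pm=\mathbb P(\pm\mu+\epsilon>\tau)$. Its gap is at least $g_{\min}=\mathbb P(|\epsilon-1|<\mu)>0$. Given $\tau$ and a sequence $\mathbf y$ of steps, $G_t$ is the gap after $t$ steps and $L_t$ is the stretch of step $t$.

## B Theorems

**Theorem 1 (Two ceilings).** *Every local model satisfies*

$$\Delta^2\le\mu^2\,\mathcal S^{\rm ent}_\epsilon\sum_{r=0}^\ell\kappa^r,\qquad\frac{\Delta^2}{\mathcal S_\epsilon}\le\frac{\mathcal W_\ell}4\le\mu^2\sum_{r=0}^\ell(d\theta)^r .$$

*Models affine in the features have $\mathcal S_\epsilon=\mathcal S_\epsilon^{\rm ent}$, and a linear MPNN gives equality in the first bound.*

**Lemma 1 (Law of the rank channels).**

*(a) On every tree, the map $x\mapsto(z_o^{\mathbf y})_{\mathbf y\in\mathbb Z^\ell}$ does not increase Euclidean distances.*

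*(b) The state reached from $\tau$ by $\mathbf y\in\mathbb Z^\ell$ is $p_\pm=\mathbb P(z_o^{\mathbf y}>\tau\mid\sigma_o=\pm1)$, where the probability includes the tree.*

*(c) $F_y'(q)=d\,\mathbb P(\lceil S_q/2\rceil=y)$.*

**Lemma 2 (Stable channels give an insensitive MPNN).** *Suppose that for every $\tau\in[-1,1]$ at least $N>0$ sequences in $\mathbb Z^\ell$ satisfy*

$$G_\ell\ge\bar g\qquad\text{and}\qquad L_1\cdots L_t\le\Lambda\quad(0\le t\le\ell).$$

*Then some smooth $\ell$-layer MPNN with $\hat{\mathbf A}=\mathbf A$ has $|H|\le1$ and $\Delta\ge\bar g-3/d$, and satisfies $\sup_x\|\nabla H\|^2\le2d\Lambda/N$ on every tree.*

**Lemma 3 (One step).** *There is an absolute constant $C_0\ge1$ such that, with $\zeta=C_0\kappa^{-1/4}$, the following hold in every state.*

*(a) $L(y)\le d$. If $0\le w\le\min(1,D(y)/d)$, then $L(y)\le C_0\sqrt d\,e^{-dw^2(1-w)/2}$.*

*(b) An interior step has $g'(y)\ge1-2d/D(y)^2$.*

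*(c) Let $q$ be uniform on $[q_-,q_+]$ and $Y=\lceil S_q/2\rceil$. Then*

$$\mathbb P(Y=y)=\frac{g'(y)}{d\theta g},\qquad\mathbb E\,g'(Y)^{-1/2}\le1+\zeta g^{-1/2}.$$

*(d) Let $Q_\tau$ be the law of the sequence obtained by starting from $\tau$ and drawing every step as in (c). If $\zeta\le1/2$, there is $t_0=t_0(\kappa,\mu)$ such that $Q_\tau(G_t<1-\delta)\le6\zeta/\delta$ for all $t\ge t_0$, $\delta\in(0,1)$ and $\tau\in[-1,1]$.*

**Theorem 2 (The gain is linear in homophily).** *For every $b>3$ and $\alpha\in(0,1)$ there is $d_0$ with the following property. Let $d\ge d_0$, $\kappa\ge b\log d$ and $\mu>0$. For all sufficiently large $\ell$, some smooth $\ell$-layer MPNN satisfies*

$$|H|\le1,\qquad\Delta\ge1-\alpha,\qquad\sup_x\|\nabla H\|^2\le C(d\theta)^{-\ell}\ \text{ on every tree},$$

*with $C$ independent of $\ell$. Consequently $R_\ell=\Theta((d\theta)^\ell)$ as $\ell\to\infty$, and $\underline\gamma=\overline\gamma=d\theta$.*

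**Interpretation for Theorem 2.** The sign of $H$ misclassifies the root with probability at most $\mathbb E(1-\sigma_oH)\le\alpha$, so the gap does not come from rare large outputs. The degree $d_0$ does not depend on how weak the features are. By Theorem 1, $\mathcal S_\epsilon^{\rm ent}$ is at least of order $\kappa^{-\ell}$ for these networks. Every entrywise estimate therefore overstates their noise sensitivity by a factor at least of order $\theta^{-\ell}$.

**Lemma 4 (Transport bound).** *For $1<p\le2$,*

$$\limsup_{\ell\to\infty}\mathcal W_\ell^{1/\ell}\le\max\{1,\ d\theta^p(1-\theta)^{1-p}K\},$$

*where*

$$K=2^{p-1}\int_0^1\exp\Big(\tfrac12p(p-1)u^2\big(\mu^2+\tfrac\kappa{1-\theta}\big)\Big)du.\tag{4}$$

*If $p=2$ and $\theta^2\le1/2$, one may instead take, for an absolute constant $C$,*

$$K=2\int_0^1\exp\Big(\tfrac12(1-u^2)(\mu^2+\kappa)+C\kappa\theta\Big)du.\tag{5}$$

**Theorem 3 (The constant 3 is sharp).**

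*(a) Fix $\mu>0$. If $d\to\infty$ and $\kappa/\log d\to b\in(0,\infty)$, then $\underline\gamma/(d\theta)$ and $\overline\gamma/(d\theta)$ both tend to $\nu(b)$, defined in Eq. (3). This limit is $0$ for $b\le1$, lies in $(0,1)$ for $1<b<3$, and is $1$ for $b\ge3$.*

*(b) There are absolute constants $c,C>0$ such that, whenever $1\le\kappa\le\log d$,*

$$c\,\kappa^{-1/2}e^{\kappa/2}\le\underline\gamma\le\overline\gamma\le Ce^{\mu^2/2}\kappa^{1/2}e^{\kappa/2}.$$

**Interpretation for Theorem 3.** The upper bounds are proved for $\mathcal W_\ell$, and $R_\ell\le\mathcal W_\ell/4$. They therefore apply to all local models. Theorems 2 and 3 also describe the growth of the mean squared Wasserstein distance between the two root-conditioned laws of a broadcast process observed in Gaussian noise.

## C Proofs

### C.1 Main

**Proof of Theorem 1.** Open each edge independently with probability $\theta$. Copy the label across open edges and draw a fresh uniform label across closed ones. This produces the label law of Definition 1.

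Use the same randomness and the same noise for both values of $\sigma_o$. The resulting features $X^+$ and $X^-$ differ by $2\mu$ on the open cluster of $o$ and agree elsewhere. Node $j$ lies in that cluster with probability $\theta^{|j|}$, and depth $r$ contains $d^r$ nodes on average. Hence $\mathcal W_\ell\le4\mu^2\sum_{r\le\ell}(d\theta)^r$. Also, by Cauchy–Schwarz,

$$|\Delta|=\tfrac12\big|\mathbb E[H(X^+)-H(X^-)]\big|\le\mu\,\mathbb E\sum_j\theta^{|j|}\sup_x|\partial_jH|\le\mu\Big(\mathcal S_\epsilon^{\rm ent}\sum_{r\le\ell}\kappa^r\Big)^{1/2}.$$

Using an optimal coupling on each tree instead gives

$$2|\Delta|\le\mathbb E\big[\sup_x\|\nabla H\|\;W_2(\rho_o^+,\rho_o^-)\big]\le(\mathcal S_\epsilon\mathcal W_\ell)^{1/2}.$$

Affine models have constant derivatives, so their two sensitivities agree. For either sign of $2h-1$, the function $H=\sum_j(2h-1)^{|j|}X_j$ is a linear MPNN by Proposition 2. It has $\Delta=\mu\sum_{r\le\ell}\kappa^r$ and $\mathcal S_\epsilon=\sum_{r\le\ell}\kappa^r$. □

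**Proof of Lemma 1.** (a) By the rearrangement inequality, sorting two lists of equal length does not increase their Euclidean distance. The padding values do not depend on the features. Thus

$$\sum_y({\rm rk}_y(a)-{\rm rk}_y(a'))^2\le\|a-a'\|^2.$$

Sum over channels and induct on the height, noting that clipping is 1-Lipschitz.

(b) Suppose that $n_+$ entries of a list exceed $\tau$ and $n_-$ do not. Then ${\rm rk}_y>\tau$ exactly when $n_+\ge\lceil(n_++n_-)/2\rceil+y$, including in the padded cases. This is equivalent to $n_+-n_-\ge2y$. By induction, given $\sigma_v=\pm1$, each child's channel exceeds $\tau$ independently with probability $q_\pm$. By Poisson thinning, $n_+-n_-$ has the law of $S_{q_\pm}$.

(c) For a Poisson variable $P$ with mean $\lambda$ and bounded $f$, we have $\partial_\lambda\mathbb Ef(P)=\mathbb E[f(P+1)-f(P)]$. Applying this to both variables in $S_q$ gives

$$F_y'(q)=d\,\mathbb P(S_q=2y-1)+d\,\mathbb P(S_q=2y).$$

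In particular $F_y$ is strictly increasing, so steps do map states to states. □

**Proof of Lemma 2.** We may round $N$ up to an integer. The case $t=0$ gives $\Lambda\ge1$. Put $\eta=1/(d\Lambda)$ and $M=\lfloor1/\eta\rfloor\ge1/(2\eta)$. Choose $M$ windows $[\tau_i-\eta,\tau_i+\eta]\subset[-1,1]$ with disjoint interiors. For each, choose a set $\mathcal Y_i$ of $N$ sequences satisfying the hypothesis at $\tau_i$.

Fix $\mathbf y\in\mathcal Y_i$ and $\tau$ in window $i$. Let $e_t$ be the maximum-norm distance between the states reached from $\tau$ and from $\tau_i$ after $t$ steps. The Gaussian density is at most 1, so $e_0\le\eta$.

The numbers $q_\pm$ are convex combinations of $p_+$ and $p_-$. Hence $e_{t-1}\le1/d$ implies $e_t\le L_te_{t-1}$. By induction, $e_t\le\eta L_1\cdots L_t\le1/d$ for all $t\le\ell$. The final gap from $\tau$ is therefore at least $\bar g-2/d$.

Define

$$r_i(z)=-1+\frac1\eta\int_{\tau_i-\eta}^{\tau_i+\eta}\mathbf 1[z>\tau]\,d\tau,\qquad H=\frac1{MN}\sum_{i=1}^M\sum_{\mathbf y\in\mathcal Y_i}r_i(z_o^{\mathbf y}).\tag{6}$$

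Then $|H|\le1$. By Lemma 1(b), $\mathbb E[\sigma_or_i(z_o^{\mathbf y})]$ is the average of the final gap over window $i$. Hence $\Delta\ge\bar g-2/d$.

At most $MN$ channels occur in Eq. (6). Since the windows have disjoint interiors, $H$ has slope at most $1/(MN\eta)$ in each channel. By Lemma 1(a), its squared Lipschitz constant in $x$ is at most

$$\frac1{MN\eta^2}\le\frac{2d\Lambda}N.$$

Proposition 3 replaces $H$ by a smooth MPNN at a loss of at most $1/d$ in $\Delta$. □

**Proof of Lemma 3.** (a) The bound $L\le d$ follows from Lemma 1(c).

For the second bound, let $q$ be within $1/d$ of $q_+$ or $q_-$, and let $k\in\{2y-1,2y\}$. Then $|k-\mathbb ES_q|\ge D(y)-3\ge wd-3$. Take $t=\pm w$ with the sign of $k-\mathbb ES_q$. Exponential tilting gives

$$\mathbb P(S_q=k)=e^{-tk}\,\mathbb Ee^{tS_q}\;\mathbb P(\tilde S=k),$$

where $\tilde S$ is a difference of independent Poisson variables with means $dqe^t$ and $d(1-q)e^{-t}$. One of these means is at least $d/(2e)$. A Poisson variable of mean $\lambda$ has atoms of size $O(\lambda^{-1/2})$, so $\mathbb P(\tilde S=k)=O(d^{-1/2})$.

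Since $e^{\pm w}-1\mp w\le w^2(1+w)/2$ for $0\le w\le1$,

$$\log\mathbb Ee^{tS_q}\le t\,\mathbb ES_q+dw^2(1+w)/2.$$

Thus $\mathbb P(S_q=k)=O\big(d^{-1/2}e^{-dw^2(1-w)/2}\big)$. Now apply Lemma 1(c).

(b) By Chebyshev's inequality,

$$1-g'(y)=\mathbb P(S_{q_+}<2y)+\mathbb P(S_{q_-}\ge2y)\le2d/D(y)^2.$$

(c) Integrating Lemma 1(c) over $[q_-,q_+]$ gives the law of $Y$. Put $m=d\theta g=\sum_yg'(y)$. Then

$$\mathbb E\,g'(Y)^{-1/2}=\frac1m\sum_y\sqrt{g'(y)}.$$

There are at most $m+1$ interior steps. By Cauchy–Schwarz they contribute at most $\sqrt{m(m+1)}\le m+\sqrt m$ to the sum.

The conditional mean $d(2q-1)$ of $S_q$ lies in $[m_-,m_+]$. So if $Y$ is not interior, $D(Y)\le|S_q-d(2q-1)|+1$. Summing over the steps that are not interior gives

$$\sum g'(y)\big(1+D(y)^2/d\big)\le5m,\qquad\sum\big(1+D(y)^2/d\big)^{-1}=O(\sqrt d).$$

By Cauchy–Schwarz these steps contribute $O(m^{1/2}d^{1/4})$. The claim follows because $d^{1/4}m^{-1/2}=\kappa^{-1/4}g^{-1/2}$.

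(d) Iterating (c) gives

$$\mathbb EG_t^{-1/2}\le(1-\zeta)^{-1}+\zeta^tg_{\min}^{-1/2},$$

which is at most $1+3\zeta$ for large $t$. The variable $G_t^{-1/2}-1$ is nonnegative, and is at least $\delta/2$ when $G_t<1-\delta$. Apply Markov's inequality. □

**Proof of Theorem 2.** Choose $g_*\in(0,1)$ with $bg_*^2>3$. Then choose $a>0$ so small that

$$\lambda_1:=\int_0^1e^{a(1-bg_*^2u^2)/2}du<1,\qquad\lambda_2:=e^a\sqrt{g_*}<1.$$

This is possible because the integral has derivative $(1-bg_*^2/3)/2<0$ at $a=0$. Put $s=a/\log d$, so that $L(y)^s\le e^a$ always.

*A drift inequality.* We claim that for large $d$, in every state,

$$\mathbb E\big[L(Y)^s\,g'(Y)^{-1/2}\big]\le g^{-1/2}.\tag{7}$$

Below, $o(1)$ refers to $d\to\infty$, uniformly over states and over $\kappa\ge b\log d$. Since $g'(Y)\le1$, Lemma 3(c) bounds the left side of Eq. (7) by

$$\mathbb EL(Y)^s+e^a\,\mathbb E\big[g'(Y)^{-1/2}-1\big]\le\mathbb EL(Y)^s+e^a\zeta g^{-1/2},$$

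and $\zeta=o(1)$. If $g<g_*$, then $\mathbb EL(Y)^s\le e^a\le\lambda_2g^{-1/2}$, which proves Eq. (7).

Suppose that $g\ge g_*$. The distance from $d(2q-1)$ to the nearer of $m_\pm$ is $Ud\theta g$, with $U$ uniform on $[0,1]$. By Chebyshev's inequality, with probability $1-O(\kappa^{-1/2})$,

$$|2Y-d(2q-1)|\le g_*\sqrt d\,\kappa^{1/4}=g_*d\theta\,\kappa^{-1/4}.$$

On this event $D(Y)\ge(U-\kappa^{-1/4})_+\,g_*d\theta$. As $\theta^2\ge b\log d/d$, Lemma 3(a) applies with

$$w=(U-\kappa^{-1/4})_+\,g_*\sqrt{b\log d/d}=o(1).$$

It gives $s\log L(Y)\le\frac a2(1-bg_*^2U^2)+o(1)$. Off this event $L(Y)^s\le e^a$. Hence $\mathbb EL(Y)^s\le\lambda_1+o(1)$, and Eq. (7) follows because $g^{-1/2}\ge1$.

*Counting stable channels.* By Eq. (7), $G_t^{-1/2}(L_1\cdots L_t)^s$ is a nonnegative supermartingale under $Q_\tau$, with initial value at most $g_{\min}^{-1/2}$. By the maximal inequality and $G_t\le1$, with probability at least $3/4$,

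$$L_1\cdots L_t\le\Lambda:=\big(4g_{\min}^{-1/2}\big)^{1/s}\qquad\text{for all }t.$$

By Lemma 3(d), for large $d$ and $\ell\ge t_0$, we also have $G_\ell\ge1-\alpha/2$ with probability at least $3/4$.

The step probabilities in Lemma 3(c) telescope, so every $\mathbf y\in\mathbb Z^\ell$ has

$$Q_\tau(\mathbf y)=\frac{G_\ell}{(d\theta)^\ell G_0}\le\frac1{g_{\min}(d\theta)^\ell}.$$

At least $\frac12g_{\min}(d\theta)^\ell$ sequences therefore have both properties. Since $\Lambda$ does not depend on $\ell$, Lemma 2 gives the network once $3/d\le\alpha/2$. Theorem 1 gives the matching upper bound on $R_\ell$, because $d\theta\ge\kappa>1$. □

**Proof of Lemma 4.** We build a flow from $\rho_o^-$ to $\rho_o^+$, bound its energy, and turn it into a coupling.

*The flow.* Let $\omega$ be the standard Gaussian density. For $s\in[-1,1]$ put

$$\rho_c^{[s]}=\tfrac{1+s\theta}2\rho_c^++\tfrac{1-s\theta}2\rho_c^-,\qquad\rho_{v,s}=\omega(x_v-s\mu)\prod_c\rho_c^{[s]},\qquad a_v=\tfrac12\int_{-1}^1\rho_{v,s}\,ds,$$

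where $c$ runs over the children of $v$ in $T$. Then $\rho_{v,\pm1}=\rho_v^\pm$. A superscript $(c)$ denotes the same object for the tree with $T_c$ deleted.

Define a smooth vector field $J_v$ on $\mathbb R^{T_v}$ recursively. Its $x_v$-component is $\mu a_v$, and its components on $T_c$ are $\theta a_v^{(c)}J_c$. We have

$$\partial_s\omega(x_v-s\mu)=-\mu\,\partial_{x_v}\omega(x_v-s\mu),\qquad \partial_s\rho_c^{[s]}=\theta\,\frac{\rho_c^+-\rho_c^-}2 .$$

Induction and the product rule then give

$$-\operatorname{div}J_v=\tfrac12\int_{-1}^1\partial_s\rho_{v,s}\,ds=\tfrac12(\rho_v^+-\rho_v^-).\tag{8}$$

*Its energy.* Put

$$\mathcal E_v=\int\|J_v\|_p^p\,\bar\rho_v^{\,1-p},\qquad K_v=\int a_v^p\,\bar\rho_v^{\,1-p}.$$

Since $\rho_c^{[\pm1]}\ge(1-\theta)\bar\rho_c$, we have $\bar\rho_v\ge(1-\theta)\bar\rho_c\,\bar\rho_v^{(c)}$. Therefore

$$\mathcal E_v\le\mu^pK_v+\theta^p(1-\theta)^{1-p}\sum_c\mathcal E_cK_v^{(c)}.$$

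The number of children is Poisson and their subtrees are independent and identically distributed. The Mecke formula gives $\mathbb E\sum_c\mathcal E_cK_v^{(c)}=d\,\mathbb E\mathcal E_c\,\mathbb EK_v$. So if $\mathbb EK_v\le K$ at every height, then

$$\mathbb E\mathcal E_o\le\mu^pK\sum_{r=0}^\ell\big(d\theta^p(1-\theta)^{1-p}K\big)^r.\tag{9}$$

*Bounding $\mathbb EK_v$.* For $s\in[0,1]$, let $f(x,y,z)$ be $x^py^{1-p}$ in the case of Eq. (4), and $x^2y^{-(1+s)/2}z^{-(1-s)/2}$ in the case of Eq. (5). Jensen's inequality, sign symmetry and $2\bar\rho_v\ge\max_\pm\rho_v^\pm$ give

$$K_v\le2^{p-1}\int_0^1ds\int f(\rho_{v,s},\rho_v^+,\rho_v^-).$$

The inner integral factorises over $x_v$ and the children. The $x_v$-factor equals $e^{p(p-1)(1-s)^2\mu^2/2}$ in the first case and $e^{(1-s^2)\mu^2/2}$ in the second.

Both choices of $f$ are convex and homogeneous of degree one, hence subadditive. For the second choice, convexity holds because $x^2/t$ is jointly convex and decreasing in $t$, and a weighted geometric mean is concave. Each child's factor is therefore at most

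$$k(s)=\tfrac12\sum_\pm f(1\pm s\theta,\ 1\pm\theta,\ 1\mp\theta).$$

A Poisson($d$) number of such factors has expected product at most $e^{d(k(s)-1)}$.

In the first case, $k(s)=\mathbb E(1+\xi)^p$, where $1+\xi=(1\pm s\theta)/(1\pm\theta)$ with probability $(1\pm\theta)/2$. Here

$$\mathbb E\xi=0,\qquad\mathbb E\xi^2=\frac{(1-s)^2\theta^2}{1-\theta^2},\qquad1+\xi\ge\frac1{1+\theta}.$$

Taylor's theorem gives $k(s)-1\le\frac12p(p-1)(1-s)^2\theta^2/(1-\theta)$. Substituting $u=1-s$ yields Eq. (4).

In the second case, uniformly in $s$ and $\theta^2\le1/2$,

$$\log f(1\pm s\theta,1\pm\theta,1\mp\theta)=\pm s\theta+(\tfrac12-s^2)\theta^2+O(\theta^3).$$

Hence $k(s)-1=\frac12(1-s^2)\theta^2+O(\theta^3)$, which yields Eq. (5). Both bounds also hold at depth $\ell$, where only the $x_v$-factor is present.

*The coupling.* Fix the tree. For $t\in[-1,1]$ put $\varrho_t=\frac{1+t}2\rho_o^++\frac{1-t}2\rho_o^-$ and $V_t=J_o/\varrho_t$. By Eq. (8), $\partial_t\varrho_t+\operatorname{div}(V_t\varrho_t)=0$. Since $\varrho_t\ge(1-|t|)\bar\rho_o$ and $p\le2$,

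$$\Big(\int\|V_t\|_p^p\,\varrho_t\Big)^{1/p}\le(1-|t|)^{-1/2}\mathcal E_o^{1/p}.$$

Proposition 1(a) thus applies with exponent $\min(p,3/2)$. The endpoints of the resulting path couple $\rho_o^-$ and $\rho_o^+$. By Minkowski's inequality, their difference $\Xi$ satisfies

$$\mathbb E\big[\|\Xi\|_p^p\mid T\big]\le4^p\mathcal E_o\le16\,\mathcal E_o.$$

Each coordinate of each endpoint is a mixture of $N(\mu,1)$ and $N(-\mu,1)$. By Cauchy–Schwarz, $\mathbb E[e^{2|\Xi_j|}\mid T]\le C(\mu)$. For $M\ge1$ and real $x$,

$$x^2\le M|x|^p+2e^{2|x|-M}.$$

Take $M=1+\ell\log d$ and use $\mathbb E|T|\le(\ell+1)d^\ell$. This gives

$$\mathcal W_\ell\le16(1+\ell\log d)\,\mathbb E\mathcal E_o+2C(\mu)(\ell+1),$$

and Eq. (9) completes the proof. □

**Proof of Theorem 3.** The integral in Eq. (3) is convex in $s$. At $s=0$ it equals 1 and has derivative $b/3-1$. As $s\to\infty$ it tends to 0 if $b\le1$, and to infinity if $b>1$. This gives the stated values of $\nu$.

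*Upper bound in (a).* Fix $s>0$ and use Eq. (4) with $p=1+2s/\log d$. Then

$$\theta^{p-1}=(\kappa/d)^{s/\log d}\to e^{-s},\qquad(1-\theta)^{1-p}\to1,\qquad K\to\int_0^1e^{sbu^2}du.$$

Also $d\theta\to\infty$. Theorem 1 and Lemma 4 give $\limsup\overline\gamma/(d\theta)\le\int_0^1e^{s(bu^2-1)}du$. Take the infimum over $s$.

*Lower bound in (a).* For $b\le1$ there is nothing to prove, and $b>3$ follows from Theorem 2. Let $1<b\le3$. Fix a block length $B$ and consider the open set

$$\Omega_B=\Big\{u\in(0,1)^B:\sum_i(bu_i^2-1)>0\Big\}.$$

Choose finitely many disjoint closed boxes of positive volume in $\Omega_B$, together covering at least half its volume. By compactness, there is $\delta>0$ such that all their points lie in $[\delta,1-2\delta]^B$ and satisfy $\sum_i(bu_i^2-1)\ge\delta$.

Consider a state with $g\ge1-\delta$ and an interval $I\subset[\delta,1-2\delta]$. Take the steps with $2y\in m_-+d\theta I$ or $2y\in m_+-d\theta I$. These two ranges lie on opposite sides of the midpoint of $[m_-,m_+]$. There are thus at least $d\theta|I|-2$ such steps, all interior, and each has $u:=D(y)/(d\theta)\in I$. For large $d$, Lemma 3(b) and Lemma 3(a) with $w=u\theta$ give

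$$g'(y)\ge1-\frac2{\delta^2\kappa}\ge1-\delta,\qquad L(y)\le d^{(1-bu^2)/2+o(1)}.$$

Apply this to the successive sides of each box. A block of steps determines its vector $u$, so different boxes give different blocks. From any state with $g\ge1-\delta$ we obtain at least

$$N_B=\big(\tfrac12-o(1)\big)\operatorname{vol}(\Omega_B)\,(d\theta)^B$$

blocks of $B$ steps. Each keeps the gap at least $1-\delta$ and has total stretch at most $d^{-\delta/2+o(1)}\le1$.

For large $\ell$, choose $t\in[t_0,t_0+B)$ with $B$ dividing $\ell-t$. For each $\tau$, Lemma 3(d) supplies a sequence of $t$ steps ending with gap at least $1-\delta$. Continue it by blocks. This gives at least $N_B^{(\ell-t)/B}$ sequences. Since $L\le d$, all their partial products of stretches are at most $d^{t_0+2B}$.

Lemma 2 now gives $\underline\gamma\ge N_B^{1/B}$. Let $d\to\infty$ and then $B\to\infty$. By Proposition 1(b), $\operatorname{vol}(\Omega_B)^{1/B}\to\nu(b)$.

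*Upper bound in (b).* Since $d\ge e^\kappa$, we have $\theta^2\le\kappa e^{-\kappa}\le1/e$ and $\kappa\theta\le\kappa^{3/2}e^{-\kappa/2}\le2$. Eq. (5) gives $K=O(\kappa^{-1/2}e^{(\mu^2+\kappa)/2})$. Apply Lemma 4 with $p=2$.

*Lower bound in (b).* Theorem 1 gives $\underline\gamma\ge\kappa\ge1$, so we may assume that $\kappa$ exceeds a large absolute constant. For each $\tau$, Lemma 3(d) supplies $t_0$ steps ending with $g\ge1/2$. From then on, allow the steps with

$$\big|2y-\tfrac12(m_++m_-)\big|\le d\theta/\kappa=\sqrt{d/\kappa}.$$

There are at least $\frac12\sqrt{d/\kappa}$ of them. Each is interior, with $D(y)\ge d\theta(g-1/\kappa)\ge d\theta/4$. By Lemma 3(b), the next gap is at least $1-32/\kappa\ge1/2$.

From the second such step onwards, Lemma 3(a) applies with $w=\theta(1-33/\kappa)$. Using $\kappa\theta\le2$, it gives

$$L(y)\le L_*:=C_0e^{34}\sqrt d\,e^{-\kappa/2}.$$

Here $L_*\ge1$ because $\kappa\le\log d$. Lemma 2, with $\Lambda=d^{t_0+1}L_*^\ell$ and $N=(\frac12\sqrt{d/\kappa})^{\ell-t_0}$, yields

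$$\underline\gamma\ge\frac{\sqrt{d/\kappa}}{2L_*}=c\,\kappa^{-1/2}e^{\kappa/2}.\qquad\square$$

### C.2 Supplementary

**Proposition 1 (Cited results).**

*(a) Superposition principle [13, Theorem 8.2.1]. Let $(\varrho_t)_{t\in[-1,1]}$ be a weakly continuous family of probability measures on $\mathbb R^k$ solving $\partial_t\varrho_t+\operatorname{div}(V_t\varrho_t)=0$. Suppose that $\iint\|V_t\|^r\,d\varrho_t\,dt<\infty$ for some $r>1$. Then there is a random absolutely continuous path $\xi$ with $\xi_t\sim\varrho_t$ for every $t$ and $\dot\xi_t=V_t(\xi_t)$ for almost every $t$.*

*(b) Cramér's theorem [14, Section 2.2]. If $Z_1,Z_2,\dots$ are bounded, independent and identically distributed, with $\mathbb EZ_1\le0$ and $\mathbb P(Z_1>0)>0$, then*

$$\mathbb P(Z_1+\dots+Z_B>0)^{1/B}\to\inf_{s\ge0}\mathbb Ee^{sZ_1}.$$

*(c) Glaeser's theorem [15]. Every smooth symmetric function on $\mathbb R^k$ is a smooth function of the elementary symmetric polynomials, and hence of the first $k$ power sums.*

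**Proposition 2 (Tree recursions are MPNNs).** *Let $\Phi_t,\Psi_t$ be smooth maps between Euclidean spaces. Put $u_v=\Phi_0(x_v)$ at depth $\ell$, and $u_v=\Phi_t(x_v,\sum_c\Psi_t(u_c))$ at depth $\ell-t$. Then $u_o$ is the output of a smooth $\ell$-layer MPNN with $\hat{\mathbf A}=\mathbf A$. This MPNN is linear if the given maps are.*

**Proof.** We use the usual non-backtracking messages. For adjacent $i,j$, put $u^0_{j\to i}=\Phi_0(x_j)$ and

$$\Sigma_j^t=\sum_{k\sim j}\Psi_t(u^{t-1}_{k\to j}),\qquad u^t_{j\to i}=\Phi_t\big(x_j,\ \Sigma_j^t-\Psi_t(u_{i\to j}^{t-1})\big).$$

Let node $j$ store $(x_j,\Sigma_j^1,\dots,\Sigma_j^t)$ after layer $t$. By induction, $u^t_{j\to i}$ and $u^t_{i\to j}$ are smooth functions of the states stored at $i$ and $j$. The next sum therefore has the form of Eq. (1).

On a tree, a node $v\ne o$ at depth $\ell-t$ has $u^t_{v\to{\rm parent}(v)}=u_v$. Let the last update return $\Phi_\ell(x_o,\Sigma_o^\ell)=u_o$. □

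**Proposition 3 (Smoothing).** *The function in Eq. (6) is an $L^1$ limit of outputs of smooth $\ell$-layer MPNNs with $\hat{\mathbf A}=\mathbf A$. These satisfy $|H|\le1$ and $\sup_x\|\nabla H\|^2\le2d\Lambda/N$ on every tree.*

**Proof.** Keep only the finitely many channels needed for Eq. (6), and fix $k_{\max}$. Convolve the clipping map, the sorting maps on $\mathbb R^k$ for $k\le k_{\max}$, and the readout in Eq. (6) with isotropic Gaussian kernels of small variance. This preserves their Lipschitz bounds, the permutation invariance of sorting, and the bound $|H|\le1$. Each smoothed map converges uniformly to the original as the variance tends to zero.

Let a node with more than $k_{\max}$ children set its channels to zero. The proof of Lemma 1(a) still applies, so the gradient bound is unchanged.

As in [16], let $\Psi_t$ list the powers $0,\dots,k_{\max}$ of every channel. By Proposition 1(c), for each number $k$ of children the smoothed ranks are smooth functions of these power sums. The zeroth power sum equals $k$, so bump functions in that coordinate join the cases into one smooth map $\Phi_t$. Compose the last of these maps with the readout and apply Proposition 2.

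The probability that some node of $T$ has more than $k_{\max}$ children tends to zero as $k_{\max}\to\infty$. All outputs are bounded by 1. Taking $k_{\max}$ large and then the variance small therefore makes the $L^1$ error arbitrarily small. □
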